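# The size of most permissive replacements for Incomplete Büchi Automata

Claude

*Autonomous unpublished manuscript*

A system designed top-down contains, until the last step, parts that have not been written. Menghi, Spoletini and Ghezzi [1] model these parts as the boxes of an Incomplete Büchi Automaton (IBA). For each box they compute a constraint, which serves as a contract and allows a replacement to be checked without the rest of the model. The constraint contains a reachability relation between the outgoing and the incoming transitions of the box. For a fixed claim and a box with $k$ such transitions, this relation has $O(k^2)$ entries.

This report asks how far that size can be reduced. A constraint that accepts exactly the correct replacements needs $\Omega(k^2)$ bits in the worst case, for every claim that can be violated. One can instead use as the contract a *most permissive replacement*, that is, a correct replacement to which no behavior can be added. We prove that, for every fixed $\omega$-regular claim $\phi$, the worst-case size needed for a most permissive replacement is

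$$\Theta\big(k\log^{\dim(\phi)}k\big),$$

where $\dim(\phi)$ is an integer that can be computed from the claim. It is $1$ for the response claim used in [1], it is $n$ for a conjunction of $n$ such claims on distinct propositions, and it can be exponential in the length of an LTL formula. The result concerns one box at a time, a fixed alphabet, and replacements that contain no boxes. As in [1], there are no silent transitions. The hidden constants depend on $\phi$.

The function $k\log^d k$ is the known cost of covering a $d$-dimensional order by complete bipartite graphs [2, 3], and we use both sides of that bound. The contribution of this report is to show that most permissive replacements are built from such orders, and to determine their dimension for every claim.

Section 1 defines most permissive replacements. Section 2 introduces the dimension of a claim and states the main theorem. Section 3 proves the lower bounds. Finally, Section 4 proves the matching upper bound.

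## 1 Modeling and comparing replacements

Section 1.1 recalls the notions of [1] that we need. Section 1.2 orders replacements by their behaviors.

### 1.1 Boxes and replacements

The alphabet $\Sigma=2^{AP}$ is finite and fixed. A *claim* $\phi$ is an $\omega$-regular property of words over $\Sigma$, and $\mathcal A_{\neg\phi}$ is a Büchi automaton (BA) for its violations. An IBA is a BA in which some states are declared to be *boxes*. The other states are *regular*. The size of an automaton is its number of states plus its number of transitions.

**Definition 1.1 (Model and ports).** A *model* $\mathcal M$ is an IBA with exactly one box $b$, which has no self-loop. The *entries* are the transitions $(q,a,b)$, together with an extra entry $\iota$ if $b$ is initial. The *exits* are the transitions $(b,a,q)$. Entries and exits are called *ports*.

An unrefined box can read any letter, so a self-loop on it would add no run. Further boxes can be handled by turning them into regular states with a loop on every letter. Correctness, as defined below, then means that the claim is definitely satisfied in the sense of [1].

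**Definition 1.2 (Replacement).** A *replacement* is a triple $\mathcal R=\langle\mathcal T,\Delta^{in},\Delta^{out}\rangle$, where:

- $\mathcal T$ is a BA over $\Sigma$, which has initial states only if $b$ is initial, and accepting states only if $b$ is accepting;
- $\Delta^{in}$ consists of one or more transitions $(q,a,t)$ for each entry $(q,a,b)$, where $t$ is a state of $\mathcal T$;
- $\Delta^{out}$ consists of one or more transitions $(t,a,q)$ for each exit $(b,a,q)$.

In both cases $t$ is *attached* to the port. The initial states of $\mathcal T$ are attached to $\iota$. The *size* of $\mathcal R$ is $|\mathcal T|+|\Delta^{in}|+|\Delta^{out}|$.

The BA $\mathcal M\Join\mathcal R$ is obtained by deleting $b$ and adding $\mathcal T$, $\Delta^{in}$ and $\Delta^{out}$. The replacement is *correct* if every word accepted by $\mathcal M\Join\mathcal R$ satisfies $\phi$. As in [1], a path that blocks produces no word.

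### 1.2 Most permissive replacements

**Definition 1.3 (Behaviors).** Let $e$ be an entry and $y$ an exit.

- $(e,w,y)$ is a *crossing* of $\mathcal R$ if $\mathcal T$ has a path labeled $w\in\Sigma^*$ from a state attached to $e$ to a state attached to $y$.
- It is an *accepting crossing* if some such path contains an accepting state.
- $(e,\alpha)$ is a *stay* if $\mathcal T$ accepts $\alpha\in\Sigma^\omega$ from a state attached to $e$.

These are the finite and infinite runs of a replacement considered in [1], with the ports recorded. The word $w$ does not include the letters of the two ports, and it may be empty.

**Definition 1.4 (Most permissive replacement).** $\mathcal R'$ *covers* $\mathcal R$ if every crossing, accepting crossing and stay of $\mathcal R$ is, respectively, a crossing, accepting crossing and stay of $\mathcal R'$. A correct replacement is *most permissive* if it covers every correct replacement that covers it.

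An accepting run of $\mathcal M\Join\mathcal R$ splits into paths of $\mathcal M$, crossings, and possibly a final stay. Hence, if $\mathcal R'$ covers $\mathcal R$, every word accepted by $\mathcal M\Join\mathcal R$ is accepted by $\mathcal M\Join\mathcal R'$. Informally, a correct replacement is a contract: the developer may implement any selection of its behaviors without considering how they interact through the model.

A box can have several incomparable most permissive replacements. They are analogous to the maximal solutions of language inequalities. Conway [4] proved that these are regular and finite in number, and Camino et al. [5] extended his result to infinite words and trees. Our question is how their size depends on the number of ports.

## 2 Measuring the claim

This section defines the exponent in our bounds, evaluates it on examples, and states the main theorem.

**Definition 2.1 (Dimension of a claim).** A family of $d$ *independent loops* for $\phi$ consists of a word $z\in\Sigma^2$ and words $v_1,\dots,v_d,u_1,\dots,u_d\in\Sigma^*$ such that:

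*a)* $v_i(zu_i)^\omega$ violates $\phi$ for every $i$;

*b)* $v_j\,zu_{i_1}\,zu_{i_2}\cdots$ satisfies $\phi$ for every $j$ and every sequence $i_1,i_2,\dots$ that is not eventually constant.

The *dimension* $\dim(\phi)$ is the largest $d\ge0$ for which such a family exists.

Informally, each loop gives a violation when it is repeated forever, and switching between loops infinitely often never does. The two letters of $z$ are the ones that enter and leave the box.

For a BA, we write $p\xrightarrow{w}q$ if there is a path from $p$ to $q$ labeled $w$. We write $p\overset{w}{\Rightarrow}q$ if some such path has a transition into an accepting state.

**Lemma 2.1 (Bounds on the dimension).**

1. $\dim(\phi)=0$ if and only if no word violates $\phi$.
2. $\dim(\phi)$ is at most the number of states of $\mathcal A_{\neg\phi}$.
3. $\dim(\phi\wedge\psi)\le\dim(\phi)+\dim(\psi)$.

*Proof.* 1. If $\phi$ has a violation, it has an ultimately periodic one, which can be written as $v(zu)^\omega$. Condition *b)* is vacuous for $d=1$. The converse follows from *a)*.

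2. An accepting run on $v_i(zu_i)^\omega$ gives a state $q_i$ that is reached by a word of $v_i(zu_i)^*$ and has an accepting loop on a positive power of $zu_i$. If $q_i=q_j$ with $i\ne j$, alternating the two loops contradicts *b)*.

3. Assign each loop to a conjunct that $v_i(zu_i)^\omega$ violates. The loops assigned to a conjunct are independent for it. ∎

For example, the claim $\mathsf G(send\to\mathsf F\,success)$ of [1] has dimension $1$. Suppose it had two independent loops. By *a)*, neither $zu_1$ nor $zu_2$ contains $success$, and some word of $v_1(zu_1)^*$ has an unanswered $send$. Continuing that word by alternating the loops contradicts *b)*.

In the next three examples, $z=\emptyset\emptyset$ and all the propositions are distinct.

- $\bigwedge_{i\le n}\mathsf G(send_i\to\mathsf F\,success_i)$ has dimension $n$. Take the one-letter words $v_i=\{send_1,\dots,send_n\}$ and $u_i=\{success_j:j\ne i\}$. Item 3 gives the upper bound.
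- $\bigwedge_{i\le n}\mathsf F a_i$ has dimension $n$. Take $v_i=\epsilon$ and $u_i=\{a_j:j\ne i\}$. Its negation has a BA with $n$ states, so item 2 is tight.
- $\bigvee_{j\le n}(\mathsf F a_j\wedge\mathsf F a'_j)$ has dimension $2^n$. Take $v_i=\epsilon$, and let $u_i$ range over the letters that contain exactly one of $a_j,a'_j$ for each $j$. Its negation has a BA with $2^n$ states.

**Theorem 2.1 (Size of most permissive replacements).** *Let $\phi$ be an $\omega$-regular claim over $\Sigma$ and let $d=\dim(\phi)$. There are constants $c,C>0$, depending only on $\phi$ and $\Sigma$, such that the following hold for all sufficiently large $k$, with models and replacements as in Definitions 1.1 and 1.2.*

1. *There is a model of size at most $Ck$, with at most $k$ ports, that has a correct replacement all of whose correct covers have size at least $c\,k\log^d k$.*
2. *In every model with at most $k$ ports, every correct replacement is covered by a most permissive replacement of size at most $C\,k\log^d k$.*

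The two statements are proved in Sections 3.2 and 4.4. By the second, every most permissive replacement has the same behaviors as one of size $O(k\log^d k)$, whatever the size of the model.

**Theorem 2.2 (Dimension complexity).** *Given $\mathcal A_{\neg\phi}$ and $d$, deciding whether $\dim(\phi)\ge d$ is PSPACE-complete. It is PSPACE-hard already for $d=2$.*

*Proof.* By Lemma 2.1 we may assume that $d$ is at most the number of states. Guess $z$, and guess the words $v_i,u_i$ letter by letter, storing only their relations $\to$ and $\Rightarrow$. Consider the graph on the states of $\mathcal A_{\neg\phi}$ whose edges of index $i$ are given by $zu_i$. Condition *a)* asks for an accepting lasso of index $i$ from a state reached by $v_i$. Condition *b)* fails exactly when some strongly connected component, reachable from a state reached by some $v_j$, contains an accepting edge and edges of two indices. Both tests take polynomial time, so Savitch's theorem gives membership.

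For hardness we reduce from non-universality of a nondeterministic finite automaton $\mathcal N$ over $\{0,1\}$, which is PSPACE-complete [6]. Use three further letters $\diamond,c_1,c_2$. Let $\phi$ hold exactly on the words
$$w_0\diamond\diamond\,c_{i_1}w_1\diamond\diamond\,c_{i_2}w_2\cdots$$
in which $\mathcal N$ rejects every $w_j\in\{0,1\}^*$ and the indices are not eventually constant. A BA of polynomial size recognizes the violations: it guesses that the format is wrong, that some $w_j$ is accepted, or that the indices stabilize. If $\mathcal N$ is universal, no word satisfies $\phi$, so $\dim(\phi)=1$. If $\mathcal N$ rejects $w$, then $z=\diamond\diamond$, $v_i=w$ and $u_i=c_iw$ give two independent loops. ∎

## 3 Lower bounds

Section 3.1 treats exact constraints, and Section 3.2 proves the first statement of Theorem 2.1. If $d=0$, that statement holds because every port other than $\iota$ needs a transition.

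We therefore fix $d=\dim(\phi)\ge1$ independent loops and write $z=aa'$. Replacing $v_i$ by $v_izu_i$ and $u_i$ by $u_izu_i$ preserves Definition 2.1, so we assume that all these words have length at least $2$.

The models of this section share a frame, which depends on a finite set $G$.

- The box is neither initial nor accepting, and all regular states are accepting.
- Each $x\in G$ has two regular states $in_x$ and $out_x$, an entry $(in_x,a,b)$ and an exit $(b,a',out_x)$. We refer to either port as $x$.
- For each $j$, a path labeled $v_j$ leaves the unique initial state, and its last transition is copied so as to reach every $in_x$.

The models differ in the *return paths*, which lead from the states $out_y$ to the states $in_x$.

### 3.1 Exact constraints

An *exact constraint* is any bit string, computed from the model and the claim, from which a fixed decoder determines which replacements are correct. The decoder may know the claim and the ports.

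**Proposition 3.1 (Size of exact constraints).** *If $\phi$ can be violated and $k$ is even, every scheme of exact constraints uses at least $k^2/4$ bits on some model with $k$ ports.*

*Proof.* Let $|G|=k/2$. For $J\subseteq G\times G$, add a return path labeled $u_1$ from $out_y$ to $in_x$ for each $(x,y)\in J$. Consider a replacement whose only crossing is $(x,\epsilon,y)$. If $(x,y)\in J$, the composed automaton accepts $v_1(zu_1)^\omega$. Otherwise it has no infinite run. The constraint therefore determines $J$, for which there are $2^{k^2/4}$ choices. ∎

Thus the quadratic size of the reachability relation of [1] cannot be avoided by another encoding.

### 3.2 Most permissive replacements

Let $G=\{1,\dots,m\}^d$, and write $x\ge y$ if $x_i\ge y_i$ for all $i$. A *biclique cover* of a relation expresses it as a union of products $X_t\times Y_t$. Its *weight* is $\sum_t(|X_t|+|Y_t|)$.

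The next lemma is a form of the hypergrid bound of Berman et al. [2, Theorem 1.1], and the function $\mu$ in its proof is theirs. We include a short proof based on Hilbert's inequality [7], which states that the matrix $\big(1/(s+s'+1)\big)_{0\le s,s'<m}$ has spectral norm at most $\pi$.

**Lemma 3.1 (Covering the grid).** *For $m\ge3$, every biclique cover of $\{(x,y)\in G^2:x\ge y\}$ has weight at least $2\big(m(\ln m-1)/\pi\big)^d$.*

*Proof.* For $x\ge y$ let $\mu(x,y)=\prod_i(x_i-y_i+1)^{-1}$. The sum of $\mu$ over the relation is
$$\Big(\sum_{j=1}^m\frac{m-j+1}{j}\Big)^d\ge\big(m(\ln m-1)\big)^d.$$
Let $X_t\times Y_t$ be a nonempty biclique, and let $o$ be the coordinatewise minimum of $X_t$. All its pairs satisfy $x\ge o\ge y$. Hence $\mu(x,y)$ is the entry in row $x-o$ and column $o-y$ of the $d$-th Kronecker power of the Hilbert matrix. This power has norm at most $\pi^d$. The sum of $\mu$ over the biclique is therefore at most
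$$\pi^d\sqrt{|X_t||Y_t|}\le\pi^d(|X_t|+|Y_t|)/2.$$
Summing over $t$ gives the bound. ∎

*Proof of Theorem 2.1, statement 1.* Let $m=\lfloor(k/2)^{1/d}\rfloor$. For each $i\le d$ and each $j\in\{2,\dots,m\}$, add a return path of index $i$, labeled $u_i$, with fresh inner states. Copy its first transition so that it leaves every $out_y$ with $y_i=j$. Copy its last transition so that it reaches every $in_x$ with $x_i=j-1$. The model has $2m^d\le k$ ports and size $O(k)$.

Let $\mathcal R_0$ have one state for each $y\in G$ and no internal transitions. Attach this state to the exit $y$ and to all entries $x\ge y$. The crossings of $\mathcal R_0$ are the triples $(x,\epsilon,y)$ with $x\ge y$.

We first show that $\mathcal R_0$ is correct. An infinite run reads $v_jzu_{i_1}zu_{i_2}\cdots$, where $i_1,i_2,\dots$ are the indices of its return paths. A crossing increases no coordinate, and a return path of index $i$ decreases coordinate $i$. The indices are therefore not eventually constant, and the word satisfies $\phi$ by *b)*.

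Now let $\mathcal R'$ be a correct cover of $\mathcal R_0$. Suppose it has a crossing $(x,\epsilon,y)$ with $y_i>x_i$. From $out_y$, a return path of index $i$ reaches $in_{x'}$, where $x'_i=y_i-1$ and $x'$ agrees with $x$ elsewhere. If $x'\ne x$, take the crossing $(x',\epsilon,x')$ and repeat. This closes a cycle at $in_x$ labeled $(zu_i)^{y_i-x_i}$. Then $v_i(zu_i)^\omega$ is accepted, which contradicts *a)* and correctness.

So $\mathcal R'$ has the crossing $(x,\epsilon,y)$ exactly when $x\ge y$. For each state $t$ of $\mathcal R'$, let $X_t$ and $Y_t$ be the entries and the exits attached to it. There are no silent transitions, so the products $X_t\times Y_t$ form a biclique cover of this relation. Its weight is $|\Delta^{in}|+|\Delta^{out}|$, which by Lemma 3.1 is $\Omega(k\log^d k)$. ∎

The bound can also hold when there is no choice between contracts. For example, let $\phi=\bigwedge_{i\le d}\mathsf F a_i$, with the loops of Section 2. Put a return path labeled $u_i$ from $out_y$ to $in_x$ whenever $y_i>x_i$. A replacement is then correct if and only if, in each of its crossings $(x,w,y)$ and for each $i$ with $y_i>x_i$, the proposition $a_i$ occurs in $w$. Indeed, a crossing that breaks this rule closes a cycle avoiding $a_i$. If the rule is respected, a run avoiding $a_i$ would decrease coordinate $i$ forever. All most permissive replacements of this model thus have the same behaviors, and by Lemma 3.1 they have size $\Omega(k\log^d k)$.

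## 4 Constructing most permissive replacements

We fix a model $\mathcal M$ with at most $k$ ports and a correct replacement $\mathcal R$. All constants depend only on $\phi$ and $\Sigma$. Section 4.1 represents crossings as a bipartite relation and saturates it. Section 4.2 proves a combinatorial lemma. Section 4.3 uses the lemma to decompose the saturated relation into orders of dimension $\dim(\phi)$. Section 4.4 derives the size bound.

### 4.1 Saturation

We record visits to accepting states with a new letter $\#$. The *projection* of a word deletes this letter. Let $V$ be the set of infinite words over $\Sigma\cup\{\#\}$ that contain infinitely many $\#$ and whose projection is an infinite word violating $\phi$. Fix a BA $\mathcal B$ for $V$. From now on, $\to$ and $\Rightarrow$ refer to $\mathcal B$.

Two finite words are *equivalent* if they induce the same relations $\to$ and $\Rightarrow$. This is Büchi's congruence. It has finitely many classes, all regular. If one infinite word is obtained from another by replacing disjoint factors with equivalent ones, then both or neither belong to $V$.

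A *kind* is a nonempty intersection of a class with $\Sigma^*$ or, if $b$ is accepting, with $\Sigma^*\#$. Fix a word $w_\sigma$ in each kind $\sigma$. Let $X$ be the set of pairs $(e,\sigma)$ of an entry and a kind, and let $Y$ be the set of exits. Then $|X|+|Y|=O(k)$.

**Definition 4.1 (Context graph).** For a state $s$ of $\mathcal M\Join\mathcal R$, let $\lambda(a,s)$ be $a\#$ if $s$ is accepting, and $a$ otherwise. For $E\subseteq X\times Y$, the vertices of $H(E)$ are a root, the states of $\mathcal M\Join\mathcal R$, and the elements of $X$ and $Y$. Its edges are:

1. an edge labeled $\epsilon$ from the root to each initial state;
2. an edge labeled $\lambda(a,s')$ from $s$ to $s'$, for each transition $(s,a,s')$ of $\mathcal M\Join\mathcal R$ outside $\Delta^{out}$;
3. an edge labeled $aw_\sigma$ from $q$ to $(e,\sigma)$ if $e=(q,a,b)$, and an edge labeled $w_\sigma$ from the root to $(e,\sigma)$ if $e=\iota$;
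4. an edge labeled $\lambda(a,q)$ from each exit $(b,a,q)$ to $q$;
5. an edge labeled $\epsilon$ from $x$ to $y$, for each $(x,y)\in E$.

The relation $E$ is *safe* if no infinite path from the root has its label in $V$. It is *saturated* if it is maximal under inclusion among the safe relations.

Informally, the states of $\mathcal R$ are kept only to account for its stays, while crossings are described by $E$. Let $E_{\mathcal R}$ consist of the pairs $((e,\sigma),y)$ such that $\mathcal R$ has a crossing $(e,w,y)$ with $w\in\sigma$, or an accepting crossing $(e,w,y)$ with $w\#\in\sigma$.

Saturating a graph with $\epsilon$-edges is a technique from the theory of infinite games [8, 9]. There it produces total orders for positional objectives and, when graphs may be unfolded, orders of bounded width for objectives with bounded memory [10]. A replacement cannot duplicate states of the model, and the relevant parameter turns out to be dimension.

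**Lemma 4.1 (Safety).** *$E_{\mathcal R}$ is safe.*

*Proof.* Suppose a path from the root has its label in $V$. At each passage through a pair of $E_{\mathcal R}$, replace $w_\sigma$ by the word $w$ or $w\#$ that put the pair in $E_{\mathcal R}$. The label stays in $V$. Inserting the corresponding paths of $\mathcal T$ gives a run of $\mathcal M\Join\mathcal R$ on its projection. Each $\#$ accounts for a different visit to an accepting state. So a violation is accepted, contrary to correctness. ∎

**Lemma 4.2 (From relations to replacements).** *Let $E\supseteq E_{\mathcal R}$ be safe. Suppose $E$ has a cover of weight $W$ by nonempty bicliques $X_t\times Y_t$, where all elements of $X_t$ have the same kind $\sigma_t$. Then $\mathcal R$ has a correct cover of size $O(k+W)$.*

*Proof.* We construct the cover $\mathcal R'$. For each $t$, take a copy of a fixed finite automaton for the projection of $\sigma_t$, with one start state that has no incoming transition. Attach its start state to the entries occurring in $X_t$, and its final states to the exits in $Y_t$. The start state is Büchi-accepting if $\sigma_t\subseteq\Sigma^*\#$. No other state is Büchi-accepting, so these copies have no stays.

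For an entry $e=(q,a,b)$, let $I_e$ be the set of words $wa$, where $w$ is the projected label of a path from the root to $q$ in $H(E)$. Let $I_\iota=\{\epsilon\}$. Define
$$\Lambda_e=\{\alpha\in\Sigma^\omega: w\alpha\text{ satisfies }\phi\text{ for all }w\in I_e\}.$$
This language is $\omega$-regular and depends only on the set of states of $\mathcal A_{\neg\phi}$ reached by $I_e$. It thus has a BA of constant size. If $b$ is accepting, add a copy of this BA for each $e$, with its start states attached to $e$ and no state attached to an exit.

Finally, attach a fresh non-accepting state to each port that has none. The total size is $O(k+W)$.

*$\mathcal R'$ covers $\mathcal R$.* Crossings and accepting crossings are preserved because $E\supseteq E_{\mathcal R}$. Let $(e,\alpha)$ be a stay of $\mathcal R$ and $w\in I_e$. Then $w\alpha$ is the projected label of a path of $H(E)$ from the root that ends inside $\mathcal T$ and reads infinitely many $\#$. By safety, $w\alpha$ satisfies $\phi$. Hence $\alpha\in\Lambda_e$.

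*$\mathcal R'$ is correct.* Take an accepting run of $\mathcal M\Join\mathcal R'$. In the word it reads, insert $\#$ after each transition into an accepting regular state of $\mathcal M$. Also insert $\#$ at the end of the word read inside copy $t$ in each completed crossing with $\sigma_t\subseteq\Sigma^*\#$. A completed crossing of copy $t$ now carries a word of $\sigma_t$. Replacing that word by $w_{\sigma_t}$ turns the crossing into a passage through $E$.

Suppose the run does not eventually remain in $\mathcal R'$. The marked word has infinitely many $\#$, and the replacements turn it into the label of a path of $H(E)$. By safety it is not in $V$, so its projection satisfies $\phi$.

Otherwise the run ends in the copy for some $\Lambda_e$, where it reads a word $\alpha\in\Lambda_e$. If $e=\iota$ we are done. If $e=(q,a,b)$, let $v$ be the marked word read before this last entry. It is equivalent to the label $v'$ of a path from the root to $q$. Let $\alpha^\#$ be $\alpha$ with $\#$ after each letter. By the definition of $\Lambda_e$ we have $v'a\alpha^\#\notin V$. Hence $va\alpha^\#\notin V$, and again the word read satisfies $\phi$. ∎

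### 4.2 Lexicographic tests

In Section 4.3 the vertices receive vectors of ranks, and each pair missing from a saturated relation increases some rank. Testing the coordinates separately would give an exponent equal to the number of states of $\mathcal B$. This section groups the coordinates into lexicographic tests, so that each test can be charged to an independent loop. The letters below will be the missing pairs.

**Definition 4.2 (Comparison system).** A *comparison system* has a nonempty finite set $N$ of letters, positions $1,\dots,m$, and a set of *bad* words in $N^+$. At each position, each letter does exactly one of three things: it *rises*, is *level*, or *falls*. Each letter $\tau$ has a non-decreasing map $f_\tau$ from $\{0,\dots,m\}$ to itself. For a word $\theta$, the map $f_\theta$ applies the maps of its letters from left to right. We require:

1. if $\tau$ is level at $p$, then $f_\tau(p)=p$ and $f_\tau(p-1)<p$; if $\tau$ falls at $p$, then $f_\tau(p)<p$;
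2. every letter is bad, and rotations and positive powers of bad words are bad;
3. every bad word $\theta$ has a position $p$ such that $f_\theta(p)\ge p$ and some letter of $\theta$ is not level at $p$.

The largest position in condition 3 is denoted $top(\theta)$. A finite list of positions *rejects* $\tau$ if $\tau$ rises at some position of the list and is level at all the earlier ones.

Suppose no letter of $\theta$ rises at $p$. By condition 1, each of its letters maps both $\{0,\dots,p\}$ and $\{0,\dots,p-1\}$ into themselves. A letter that falls at $p$ maps the first set into the second. Therefore

$$f_\theta(p-1)<p,\qquad\text{and}\qquad f_\theta(p)<p\ \text{ if some letter of }\theta\text{ falls at }p.\tag{1}$$

**Lemma 4.3 (Tests and independent words).** *In every comparison system there are, for some $s\ge1$, $s$ lists of positions and $s$ bad words $\rho_1,\dots,\rho_s$ such that:*

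1. *every letter is rejected by one of the lists;*
2. *no concatenation $\rho_{i_1}\cdots\rho_{i_j}$ in which at least two different indices occur is bad.*

The proof chooses maximal sets of letters, as in Zielonka's trees [11]. It also uses Dilworth's theorem [12]: a finite partial order can be partitioned into as many chains as there are elements in a largest antichain.

*Proof.* We remove letters in stages, starting from $Z_1=N$. If $Z_t\ne\emptyset$, stage $t$ proceeds as follows.

- Among the sets of letters of bad words over $Z_t$, choose a set $A_t$ that is maximal under inclusion.
- Among the bad words whose set of letters is exactly $A_t$, choose $\theta_t$ with the least value of $top$. Put $p_t=top(\theta_t)$.
- Obtain $Z_{t+1}$ from $Z_t$ by removing the letters of $A_t$ that rise at $p_t$.

At least one letter is removed. Otherwise no letter of $A_t$ rises at $p_t$ and some letter falls there, and (1) contradicts $f_{\theta_t}(p_t)\ge p_t$. So every letter is eventually removed.

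Write $t\prec t'$ if $t<t'$, $A_{t'}\subseteq A_t$, and all letters of $A_{t'}$ are level at $p_t$. This is a strict partial order on the stages. By Dilworth's theorem, for some $s$ there are a partition into $s$ chains and an antichain with $s$ elements.

*The lists.* A chain $t_1\prec t_2\prec\cdots$ gives the list $p_{t_1},p_{t_2},\dots$. A letter removed at stage $t_j$ belongs to $A_{t_j}$. It is therefore level at $p_{t_1},\dots,p_{t_{j-1}}$, and it rises at $p_{t_j}$. This proves statement 1.

*The words.* For each stage $t$ in the antichain, take the bad word $\rho_t=\theta_t^{\,m}$. Iterating a non-decreasing map on $\{0,\dots,m\}$ gives a monotone sequence, which is constant after $m$ steps. Thus every value of $f_{\rho_t}$ is a fixed point of $f_{\theta_t}$.

Suppose that a concatenation $\theta$ of these words is bad and involves at least two stages. Let $t$ be the earliest stage involved. The set of letters of $\theta$ lies in $Z_t$ and contains $A_t$, so by maximality it equals $A_t$. After a rotation we may assume
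$$\theta=\theta'\rho_t\rho_{t'}\qquad\text{with }t'>t,$$
where $\theta'$ may be empty. Since $A_{t'}\subseteq A_t\cap Z_{t+1}$, no letter of $A_{t'}$ rises at $p_t$. Since $t\not\prec t'$, one of them falls at $p_t$. By (1),
$$f_{\rho_{t'}}(p_t)<p_t.$$

Let $q=top(\theta)$. Then $f_\theta(q)\ge q$, and $q\ge p_t$ by the choice of $\theta_t$. Let $c=f_{\theta'\rho_t}(q)$, which is a fixed point of $f_{\theta_t}$. Two cases are possible.

*a)* $c\le p_t$. Then $f_\theta(q)=f_{\rho_{t'}}(c)\le f_{\rho_{t'}}(p_t)<p_t\le q$, a contradiction.

*b)* $c>p_t$. As $c$ is a fixed point above $top(\theta_t)$, all letters of $A_t$ are level at $c$. Hence $f_\theta(q)=f_{\rho_{t'}}(c)=c$, and so $q\le c$. Some letter of $A_t$ is not level at $q$, so $q\le c-1$. Now (1) gives $f_\theta(q)\le f_\theta(c-1)<c$, a contradiction.

This proves statement 2. ∎

### 4.3 The structure of saturated relations

**Lemma 4.4 (Decomposition).** *Let $E$ be saturated and $d=\dim(\phi)$. The sets $X$ and $Y$ can be partitioned into $O(1)$ classes, each class of $X$ having a single kind, with the following property. For all classes $X'\subseteq X$ and $Y'\subseteq Y$, either $E\cap(X'\times Y')=\emptyset$, or there is a map $\gamma:X'\cup Y'\to\mathbb N^d$ such that*
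$$(x,y)\in E\iff\gamma(x)\ge\gamma(y)\qquad\text{for all }x\in X',\ y\in Y'.$$

The proof uses ranks in the manner of Kupferman and Vardi [13]. Classifying vertices by the relative order of their ranks follows Ben-Amram's elaboration of monotonicity constraints [14].

*Proof.* The proof has five steps.

*Step 1: ranks and classes.* Form the product of $H(E)$ and $\mathcal B$. For each edge from $h$ to $h'$ labeled $w$, and each $p\xrightarrow{w}p'$, it has an arc from $(h,p)$ to $(h',p')$. The arc is accepting if $p\overset{w}{\Rightarrow}p'$. Keep only the nodes reachable from the root paired with an initial state of $\mathcal B$. Let $P(h)$ be the set of states $p$ for which $(h,p)$ is kept.

A relation is safe exactly when no cycle of its product contains an accepting arc. Numbering the strongly connected components in reverse topological order therefore gives ranks $r(h,p)$ that never increase along an arc and strictly decrease along an accepting arc.

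Put two vertices of $X$, or two vertices of $Y$, in the same class if they agree on:

- the set $P(h)$;
- the outcome ($<$, $=$ or $>$) of every comparison between $r(h,p)$ and $r(h,q)$, for $p,q\in P(h)$;
- the letter of their port, where $\iota$ counts as a separate letter;
- their kind, in the case of $X$.

The number of classes is bounded by a constant.

Fix classes $X',Y'$ such that $E$ meets $X'\times Y'$. Let $P$ be the common value of $P(x)$ on $X'$. A pair of $E$ in $X'\times Y'$ shows that $P\subseteq P(y)$ for one, and hence every, $y\in Y'$. For $p\in P$, write $x_p=r(x,p)$ and $y_p=r(y,p)$. Then, for $x\in X'$ and $y\in Y'$,

$$(x,y)\in E\ \implies\ x_p\ge y_p\ \text{ for all }p\in P.\tag{2}$$

Moreover, if $w$ labels a path of $H(E)$ from $y$ to $x$, and $p\in P$, then

$$p\xrightarrow{w}q\ \implies\ q\in P\text{ and }y_p\ge x_q,\qquad\quad p\overset{w}{\Rightarrow}q\ \implies\ y_p>x_q.\tag{3}$$

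Let $N=(X'\times Y')\setminus E$. If $N$ is empty, a constant map $\gamma$ suffices. We assume that it is not.

*Step 2: witnesses for the missing pairs.* Let $\tau=(x,y)\in N$. Adding $\tau$ to $E$ adds the arcs from $(x,p)$ to $(y,p)$, for $p\in P$. It makes no new node reachable, since $P\subseteq P(y)$. As $E$ is saturated, it creates a cycle with an accepting arc, and this cycle uses a new arc.

Cut the cycle at its new arcs. This gives $\ell_\tau\ge1$ words, called the *pieces* of $\tau$, each of which labels a path of $H(E)$ from $y$ to $x$. Their concatenation $U_\tau$ satisfies $p\overset{U_\tau}{\Longrightarrow}p$ for some $p\in P$.

For $\theta=\tau_1\cdots\tau_j\in N^+$, put $U_\theta=U_{\tau_1}\cdots U_{\tau_j}$. Call $\theta$ *bad* if $p\overset{U_\theta}{\Longrightarrow}p$ for some $p\in P$. Letters are bad, and so are powers of bad words. By (3), a run that starts in $P$ is in $P$ after each piece, so rotations of bad words are bad. This is condition 2 of Definition 4.2.

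*Step 3: positions.* Say that $p'\in P$ *subsumes* $p\in P$ if $x_{p'}\le x_p$ and $y_{p'}\ge y_p$. By the choice of classes, this does not depend on $x\in X'$ or $y\in Y'$. It is a preorder. Choose an inclusion-minimal $D\subseteq P$ such that each $p\in P$ is subsumed by some $\hat p\in D$, and fix these representatives.

No element of $D$ subsumes another. So any two are ordered strictly, and in the same way, by the ranks of $x$ and by those of $y$. We can name the elements of $D$ as $1,\dots,m$ so that, for all $x\in X'$ and $y\in Y'$,
$$x_1<\dots<x_m\qquad\text{and}\qquad y_1<\dots<y_m.$$

A letter $\tau=(x,y)$ rises, is level or falls at $p\in D$ according as $y_p>x_p$, $y_p=x_p$ or $y_p<x_p$. Define
$$g_\tau(p)=\max\big(\{0\}\cup\{q\in D:x_q\le y_p\}\big),\qquad g_\tau(0)=0,$$
and let $f_\tau$ be the $\ell_\tau$-fold iterate of $g_\tau$. The map $g_\tau$ is non-decreasing and satisfies condition 1 of Definition 4.2, because both rank vectors are strictly increasing. Iteration preserves these properties.

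For condition 3, let $\theta$ be bad, and take a closed run of $\mathcal B$ on $U_\theta$ that shows this. If the run goes from $p$ to $q$ on a piece of $\tau=(x,y)$, then (3) gives
$$y_{\hat p}\ge y_p\ge x_q\ge x_{\hat q},$$
so $\hat q\le g_\tau(\hat p)$. For at least one piece, $y_{\hat p}>x_{\hat q}$. Let $c_0,c_1,\dots,c_L=c_0$ be the representatives of the states at the boundaries of the pieces. By monotonicity, $f_\theta(c_0)\ge c_0$.

Suppose all letters of $\theta$ were level at $c_0$. Then the sequence $c_j$ could never exceed $c_0$, and it could not return to $c_0$ from below. It would thus be constant, and the strict inequality would say that a letter rises at $c_0$. This contradiction proves condition 3, so we have a comparison system.

*Step 4: the map $\gamma$.* Apply Lemma 4.3. Its $i$-th list $p_1,p_2,\dots$ assigns to each $h\in X'\cup Y'$ the tuple $(r(h,p_1),r(h,p_2),\dots)$. Let $\gamma_i(h)$ be the index of this tuple in the lexicographic order of the distinct tuples that occur.

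If $(x,y)\in E$, then (2) gives $\gamma_i(x)\ge\gamma_i(y)$ for all $i$. If $(x,y)\in N$, some list $i$ rejects it, and $\gamma_i(x)<\gamma_i(y)$. So $\gamma$ has the required property, with $s$ coordinates. It remains to show that $s\le d$, since constant coordinates can then be added.

*Step 5: independent loops.* Let $\rho_1,\dots,\rho_s$ be the words of Lemma 4.3 and put $\bar u_i=U_{\rho_i}$. Choose $q_i\in P$ with $q_i\overset{\bar u_i}{\Longrightarrow}q_i$. Fix $x\in X'$. As $q_i\in P(x)$, some path from the root to $x$ has a label $\bar v_i$ on which $\mathcal B$ can go from an initial state to $q_i$. Then $\bar v_i\bar u_i^{\,\omega}\in V$. Its projection violates $\phi$, and $\bar u_i$ contains both $\#$ and a letter of $\Sigma$.

Consider a word $\bar v_j\bar u_{i_1}\bar u_{i_2}\cdots$ whose indices are not eventually constant, and suppose that $\mathcal B$ accepts it. The accepting run is in $P(x)=P$ after $\bar v_j$ and, by (3), after each later factor. Some state occurs at infinitely many of these boundaries. Two occurrences far enough apart enclose a transition into an accepting state and two different indices. This is a bad concatenation of the $\rho_i$, which Lemma 4.3 excludes. So the word is not in $V$. It has infinitely many $\#$ and an infinite projection, hence this projection satisfies $\phi$.

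We finally extract the common word $z$. A vertex $(\iota,\sigma)$ can be reached only by its edge from the root, so by Step 2 the class $X'$ contains no such vertex. Every path from $Y'$ to $X'$ has at least two edges. Its first edge has projected label $a'$, the common letter of the exits in $Y'$. Its last edge has label $aw_\sigma$, where $a$ and $\sigma$ are common to $X'$. The last edge of a path from the root to $X'$ has the same label.

Let $a''$ be the last letter of the projection of $aw_\sigma$. The projections of $\bar u_i$ and $\bar v_i$ then have the forms $a'u_ia''$ and $v_ia''$. With $z=a''a'$, the projection of $\bar v_j\bar u_{i_1}\bar u_{i_2}\cdots$ is $v_jzu_{i_1}zu_{i_2}\cdots$. We have found $s$ independent loops, so $s\le d$. ∎

### 4.4 The size of the replacement

The last ingredient is the standard range-searching decomposition; see [2, Theorem 2.2] and [3, Theorem 6].

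**Lemma 4.5 (Covering an order).** *If $|X'|+|Y'|=O(k)$ and $\gamma:X'\cup Y'\to\mathbb N^d$, then $\{(x,y)\in X'\times Y':\gamma(x)\ge\gamma(y)\}$ has a biclique cover of weight $O(k\log^d k)$.*

*Proof.* Renumber the values in each coordinate so that they are $O(k)$. Write $2\gamma_i(x)+1$ and $2\gamma_i(y)$ in binary with $L=O(\log k)$ digits. For every tuple $(\beta_1,\dots,\beta_d)$ of binary strings shorter than $L$, form a biclique. One side contains the $x$ whose $i$-th number begins with $\beta_i1$ for all $i$. The other contains the $y$ whose $i$-th number begins with $\beta_i0$ for all $i$. Discard the empty bicliques. The rest cover exactly the required pairs, and each vertex belongs to at most $L^d$ of them. ∎

*Proof of Theorem 2.1, statement 2.* By Lemma 4.1, $E_{\mathcal R}$ is contained in a saturated relation $E$. By Lemmas 4.4 and 4.5, $E$ has a biclique cover of weight $O(k\log^d k)$ in which each biclique has a single kind. By Lemma 4.2, $\mathcal R$ has a correct cover of size at most $Ck\log^d k$, where $C$ depends only on $\phi$ and $\Sigma$.

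Up to renaming of states, there are finitely many correct covers of $\mathcal R$ within this size. Choose one, $\mathcal R^*$, that is maximal among them for the covering preorder. Let $\mathcal R'$ be any correct cover of $\mathcal R^*$. By the previous paragraph, $\mathcal R'$ has a correct cover $\mathcal R''$ within the same size bound. Since $\mathcal R''$ covers $\mathcal R^*$, maximality implies that $\mathcal R^*$ covers $\mathcal R''$, and hence $\mathcal R'$. Thus $\mathcal R^*$ is most permissive. ∎
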